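\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Var}{Var}

\title{Curved exponential families and the maximum likelihood degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Staged tree models have maximum likelihood degree one. We prove that every discrete model with this property is a curved exponential family which splits into stages, each parametrized by an open polytope, and we compute its curvature. For arbitrary maximum likelihood degree $k$, we show that a $d$-dimensional model lies in an exponential family of dimension at most $2d+k-1$, and that this bound is attained for all $d$ and $k$. As applications, we prove the conjecture that regular staged trees are balanced and find the canonical stages of a Bayesian network.
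\end{abstract}

\noindent\emph{Keywords:} Curved Exponential Family, Horn Uniformization, Maximum Likelihood Degree, Staged Tree, Statistical Curvature.

\section{Introduction}

Staged trees describe discrete experiments in which the same transition probabilities occur in several situations. \citet{GLM} proved that their models are curved exponential families, extending the corresponding theorem for discrete Bayesian networks \citep{GHKM}. This is the smoothness property needed in the justification of the Bayesian information criterion by \citet{Haughton}. Their proof uses the tree to embed a model on $n$ atoms in the saturated family of dimension $n-1$. They also conjectured that the trees satisfying their graphical criterion for regularity are exactly the balanced ones.

We show that the tree can be dispensed with. What matters is the maximum likelihood (ML) degree, the number of complex critical points of a generic likelihood function, which for staged trees equals one. Our main results are the following. 1.\,Every algebraic model of ML degree one is a curved exponential family, parametrized globally by a product of open polytopes over which the likelihood factorizes (Theorem~\ref{thm:main}). Smoothness already fails in ML degree two. 2.\,Every algebraic model of dimension $d$ and ML degree $k$ lies in an exponential family of dimension at most $2d+k-1$, however many atoms it has, and this is sharp for all $d$ and $k$ (Theorem~\ref{thm:order}). 3.\,In ML degree one the embedding curvature has a closed form and constant rank, so regularity can be tested at a single distribution (Theorem~\ref{thm:curv}). We then return to trees and prove the conjecture (Theorem~\ref{thm:trees}).

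The closest earlier work is the description of ML degree one by Horn uniformizations, due to \citet{Kapranov} and \citet{Huh}, and its statistical version by \citet{DMS}. The latter authors present the estimator as a rational retraction of the simplex. Smoothness alone could be deduced from that description, but we obtain the global parametrization and its geometry as well. Our stages are blocks of the Horn matrix with zero column sums. Decompositions of this kind are known over the complex numbers from the study of dual defective toric varieties \citep{CC,FI}, and the case $k=1$ of our bound belongs to that circle of ideas.

For complements of hyperplane arrangements the ML degree is the beta invariant of a matroid \citep{OT}, and our inequality becomes a bound of \citet{Brylawski}. We are not aware of an earlier version for arbitrary varieties. Our proof separates fibred from non-fibred varieties, in analogy with the Castelnuovo--de Franchis inequality of \citet{PP}.

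\section{Algebraic models and stages}

\subsection{The maximum likelihood degree}

Let $\Delta^\circ\subset\R^n$ be the open probability simplex on the atoms $x=1,\dots,n$. For a function $f$ of the atoms and a vector $u$ we write $\ip fu=\sum_xf(x)u_x$, and $u>0$ means that all entries are positive. Data $u$ have log-likelihood $\ell_u(p)=\sum_xu_x\log p_x$. The differentials $\omega_u=\sum_xu_x\,dp_x/p_x$, for $u\in\C^n$, are the invariant one-forms of the torus $(\C^*)^n$.

By a \emph{variety} we mean a closed irreducible subvariety $X$ of a complex torus $\TT\cong(\C^*)^n$. A \emph{zero} of a form on $X$ is a smooth point at which the form annihilates the tangent space. The \emph{ML degree} $k(X)$ is the number of zeros of a generic invariant form. If the form is locally $df$, the \emph{multiplicity} of a zero is $\dim\mathcal O/(\partial f)$, where $\mathcal O$ is the ring of holomorphic germs and $(\partial f)$ is the ideal of partial derivatives. It is finite for isolated zeros and equals one for nondegenerate zeros. We let $G_X$ be the smallest subtorus with a coset containing $X$. Translating $X$, or replacing $\TT$ by a subtorus containing it, does not change $k(X)$.

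The following two facts are classical.

\begin{lemma}\label{lem:basic}
Let $X$ be a variety of dimension $d\ge1$.
\begin{enumerate}
\item[(a)] The zeros of a generic invariant form are nondegenerate and avoid any given proper subvariety. The multiplicities of the isolated zeros of any invariant form sum to at most $k(X)$.
\item[(b)] An invariant form which vanishes identically on $X$ vanishes on $G_X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The pairs $(p,\omega)$ with $p$ a zero of $\omega$ form a vector bundle over the smooth locus of $X$, of total dimension $\dim\TT$. Its projection to the space of invariant forms is a local isomorphism exactly at nondegenerate zeros. Generic smoothness and a dimension count give the first claim. Under a small generic perturbation, an isolated zero of multiplicity $\mu$ splits into $\mu$ nondegenerate ones. This gives the second.

(b) If $\omega_u$ vanishes on $X$, then so does its residue $\sum_xu_x\operatorname{ord}_D(p_x)$ along each prime divisor $D$ of a normal projective model of $X$. These equations for $u$ have integer coefficients, so $u$ is a linear combination of integer solutions $a$. For such $a$ the monomial $p^a$ has no zeros or poles. It is therefore constant on $X$ and trivial on $G_X$, so that $\omega_a$ vanishes on $G_X$.
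\end{proof}

An \emph{algebraic model} is a set $M=X\cap\Delta^\circ$ which is Zariski dense in a variety $X\subset(\C^*)^n$ of positive dimension. Its dimension and ML degree are those of $X$. Such an $X$ is defined over $\R$ and lies in the hyperplane $\sum_xp_x=1$. If $p\in M$ is a smooth point of $X$, then $p$ is a nondegenerate zero of $\omega_p$, because the Hessian of $\ell_p$ there is minus the Fisher information. In particular $k(X)\ge1$.

We use Theorem~2 of \citet{Huh}. It states that $k(X)=1$ if and only if $X$ is the closure of the image of a map
\begin{equation}\label{eq:horn}
\Phi_x(u)=\lambda_x\prod_j\ip{h_j}{u}^{h_j(x)},\qquad x=1,\dots,n,
\end{equation}
where $\lambda_x\in\C^*$ and the $h_j$ are the rows of an integer matrix $H$ with zero column sums. In that case $\Phi(u)$ is the unique zero of $\omega_u$ for generic $u$. After adding up proportional rows, deleting zero rows and adjusting $\lambda$, we may take $H$ to be \emph{minimal}, with nonzero and pairwise non-proportional rows \citep[Lemma~3]{DMS}.

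\subsection{Stages with and without a tree}\label{sub:stages}

A \emph{staged tree} $\T$ is a finite rooted tree whose inner vertices are partitioned into stages. Each vertex $v$ in stage $s$ has children $v_1,\dots,v_{\kappa_s}$, with $\kappa_s\ge2$, and the edge to $v_j$ carries the label $\theta_{sj}$. The labels of a stage are positive and sum to one. The atoms are the root-to-leaf paths, and the model $M_\T$ consists of the distributions $p_\theta(x)=\prod_{s,j}\theta_{sj}^{h_{sj}(x)}$, where $h_{sj}(x)$ counts the occurrences of $\theta_{sj}$ on $x$. A path may visit a stage several times.

We now isolate the part of this structure which makes sense without a tree. Let $H_1,\dots,H_r$ be integer matrices with $n$ columns and zero column sums, where $H_s$ has rank $d_s+1\ge2$. Suppose that every row $h_j$ is nonzero and is either nonnegative or nonpositive. We write $j\in s$ if $h_j$ is a row of $H_s$. Let $W_s$ be the row space of $H_s$ and let $N_s$ be the sum of its nonnegative rows.

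Let $\Theta_s$ be the set of vectors $(\theta_j)_{j\in s}$ in the column space of $H_s$ such that each $\theta_j$ is nonzero with the sign of $h_j$, and the positive entries sum to one. The negative entries then sum to $-1$, so $\Theta_s$ is a relatively open polytope of dimension $d_s$. For $\theta\in\Theta=\Theta_1\times\dots\times\Theta_r$, constants $\lambda_x>0$ and $u>0$, put
\begin{equation}\label{eq:staging}
p_\theta(x)=\lambda_x\prod_{s=1}^r\prod_{j\in s}|\theta_j|^{h_j(x)},
\qquad
\hat\theta(u)=\left(\frac{H_su}{\ip{N_s}{u}}\right)_{s=1,\dots,r}\in\Theta .
\end{equation}
We call these data a \emph{staging} of $M\subset\Delta^\circ$ if $\theta\mapsto p_\theta$ is a bijection from $\Theta$ to $M$ with inverse $\hat\theta|_M$.

\begin{example}\label{ex:tree}
In a staged tree let $N_s=\sum_jh_{sj}$ be the number of visits to stage $s$, and let $H_s$ have the rows $h_{s1},\dots,h_{s\kappa_s},-N_s$, as in \citet[Corollary~13]{DMS}. Since $E_\theta h_{sj}=\theta_{sj}E_\theta N_s$, this is a staging of $M_\T$ in which each $\Theta_s$ is a simplex.
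\end{example}

\begin{example}
On four atoms take one matrix, whose rows are the linear forms $2u_i+u_4$ for $i\le3$ and $-(u_i+u_j+u_4)$ for $i<j\le3$. Its polytope is a triangle with barycentric coordinates $\theta_1,\theta_2,\theta_3$. Set
\[
p_\theta=\frac{\bigl(\theta_1^2(\theta_2+\theta_3),\ \theta_2^2(\theta_1+\theta_3),\ \theta_3^2(\theta_1+\theta_2),\ 2\theta_1\theta_2\theta_3\bigr)}{(\theta_1+\theta_2)(\theta_1+\theta_3)(\theta_2+\theta_3)} .
\]
The entries sum to one and $(2p_i+p_4)_{i\le3}$ is proportional to $(\theta_i)_{i\le3}$, so this is a staging. The model is the irreducible cubic surface $p_4^2=4p_1p_2p_3$. No staged tree represents it, because a two-dimensional staged tree model on four atoms satisfies a quadratic equation.
\end{example}

\section{Models of ML degree one are curved exponential families}

\subsection{Exponential families}

A \emph{regular exponential family} in $\Delta^\circ$ is a set $\{p:\log p-\log q\in V\}$, where $q\in\Delta^\circ$ and $V$ is a linear space of functions containing the constants. It has dimension $\dim V-1$, and a basis of $V$ modulo constants is a sufficient statistic. The smallest such family containing a model $M$ is given by
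\[
V(M)=\R1+\operatorname{span}\{\log p-\log q:p,q\in M\}.
\]
Its dimension $m=\dim V(M)-1$ is the \emph{order} of $M$. A \emph{curved exponential family} is a smooth embedded submanifold of a regular one. If it has dimension $d$ and is closed in $\Delta^\circ$, then it is regular exactly when $m=d$.

At a point $p_\theta$ of a curved family, let $\Sc$ be the space of scores $\partial_\xi\log p_\theta$. Let $f^\perp$ be the component of a function $f$ orthogonal to $\R1+\Sc$ in $L^2(p_\theta)$. The \emph{embedding curvature} and its squared norm are
\[
\II(\xi,\zeta)=(\partial_\xi\partial_\zeta\log p_\theta)^\perp,
\qquad
\gamma^2(\theta)=\sum_{a,b}E_\theta\bigl[\II(\xi_a,\xi_b)^2\bigr],
\]
where $(\xi_a)$ is an orthonormal basis for the Fisher information \citep{Amari}. For $d=1$, $\gamma$ is the statistical curvature of \citet{Efron}.

\subsection{The order of an algebraic model}

We bound $\dim G_X$ by induction on the dimension of $X$. The first lemma treats the case in which critical points cannot move in families.

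\begin{lemma}\label{lem:isolated}
Let $X\subset\TT$ have dimension $d\ge1$ and ML degree $k\ge1$, and let $p$ be a smooth point. Suppose that every nonzero invariant form with a zero at $p$ has an isolated zero there. Then $\dim\TT\le d+k$.
\end{lemma}

\begin{proof}
Choose coordinates $z_1,\dots,z_d$ on $X$ centred at $p$, and let $\mathfrak m\subset\mathcal O$ be the maximal ideal. Let $f$ be a germ with $f(0)=0$ and a critical point of multiplicity $\mu(f)\le\infty$ at the origin. By Nakayama's lemma, $\dim\mathcal O/((\partial f)+\mathfrak m^i)$ increases strictly with $i$ until it reaches $\mu(f)$. Hence
\[
\mu(f)\ge k+1\iff\dim\mathcal O/((\partial f)+\mathfrak m^{k+1})\ge k+1 .
\]
The right side is a rank condition on the Taylor coefficients of degrees $2,\dots,k+1$. It defines a Zariski closed cone $\Sigma$ in the space $J$ of polynomials with terms in those degrees.

We claim that $\Sigma$ has a component of codimension at most $k$. Consider the open set of $f\in J$ whose Hessian in $z_2,\dots,z_d$ is invertible. There the equations $\partial_2f=\dots=\partial_df=0$ have a solution $(z_2,\dots,z_d)=\varphi(z_1)$. With $g(z_1)=f(z_1,\varphi(z_1))$ we have $\mathcal O/(\partial f)\cong\C\{z_1\}/(g')$. The coefficients of $z_1^2,\dots,z_1^{k+1}$ in $g$ are $k$ holomorphic functions of $f$. Their common zero set lies in $\Sigma$ and contains $z_2^2+\dots+z_d^2$, read as $0$ if $d=1$. This proves the claim.

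The invariant forms with a zero at $p$ form a vector space $K$ of dimension $\dim\TT-d$. Taking the Taylor polynomial of a local primitive gives a linear map $K\to J$. Every component of $\Sigma$ contains $0$, so by the affine dimension theorem the preimage of $\Sigma$ has dimension at least $\dim K-k$. If $\dim K>k$, some nonzero form has a zero of multiplicity at least $k+1$ at $p$. That zero is isolated, contradicting Lemma~\ref{lem:basic}(a).
\end{proof}

For a subtorus $G$ let $q_G:\TT\to\TT/G$ be the quotient map and $X_G$ the closure of $q_G(X)$. Call a smooth point $p\in X$ \emph{very general} if, for every $G$, the point $q_G(p)$ is smooth on $X_G$ and $q_G:X\to X_G$ is a submersion at $p$. There are countably many subtori, so this excludes only a countable union of proper subvarieties.

\begin{lemma}\label{lem:fibred}
Let $X$ have dimension $d$, with $G_X=\TT$ and $k(X)\ge1$. Suppose that a nonzero invariant form $\omega$ has a non-isolated zero at a very general point $p$. Then there is a variety $F\subset X$ such that, with $G=G_F$, both $F$ and $X_G$ have positive dimension and positive ML degree, and
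\[
\dim F+\dim X_G=d,\qquad k(F)+k(X_G)-1\le k(X).
\]
\end{lemma}

\begin{proof}
\emph{The base.} Let $Y$ be the closure of a component of the zero set of $\omega$ through $p$, of the largest possible dimension $e\ge1$. Put $G=G_Y$. By Lemma~\ref{lem:basic}(b), $\omega$ is the pullback of an invariant form $\omega'$ on $\TT/G$. Since $\omega\ne0$ we have $G\ne\TT$, so $X_G$ is not a point.

Near $p$, the zero set of $\omega$ is the preimage under a submersion of the zero set $Z'$ of $\omega'$ on $X_G$. Thus $e=\dim_{q_G(p)}Z'+d-\dim X_G$. But $Y$ lies in a fibre of $q_G$, so $e\le d-\dim X_G$. It follows that $e=d-\dim X_G$ and that $q_G(p)$ is an isolated zero of $\omega'$. By Lemma~\ref{lem:basic}(a), $k'=k(X_G)\ge1$.

\emph{The fibres.} Let $p'$ be any very general point, and let $F$ be the component through $p'$ of the fibre of $q_G|_X$. It is smooth at $p'$ and has dimension $e$. We show that $G_F=G$ and $k(F)\ge1$.

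Put $G'=G_F\subset G$. The fibre of $q_{G'}|_X$ through $p'$ contains $F$, so $d-\dim X_{G'}\ge e$. Its fibre through $p$ therefore has dimension at least $e$ at $p$. That fibre is contained in the fibre of $q_G|_X$, which coincides with $Y$ near $p$. So $Y$ lies in a coset of $G'$, and $G'=G$.

Next, identify tangent spaces with subspaces of the Lie algebra of $\TT$. If $T_{p'}X$ contained the Lie algebra of a nontrivial subtorus $S$, then $\dim X_S=d-\dim S$. The tangent space at every smooth point would then contain that Lie algebra, and a generic invariant form would have no zeros. This contradicts $k(X)\ge1$. Hence, among the invariant forms annihilating $T_{p'}F$, those vanishing on a given nontrivial subtorus form a proper subspace. Choose a form outside these countably many subspaces. By Lemma~\ref{lem:basic}(b) all its zeros on $F$ are isolated, and $p'$ is one of them. Thus $k(F)\ge1$.

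\emph{Counting zeros.} By the theorem on fibre dimensions, the fibre over a generic point of $X_G$ has pure dimension $e$ and meets a given proper subvariety of $X$ in smaller dimension. So every point of $X_G$ outside a countable union of proper subvarieties is the image of a very general point. By Lemma~\ref{lem:basic}(a) there is an invariant form $\omega_0$ on $\TT/G$ with $k'$ nondegenerate zeros on $X_G$, all of which are such images. Let $F_1,\dots,F_{k'}$ be corresponding fibre components as above. A generic invariant form $\omega_1$ on $\TT$ has $k(F_i)$ nondegenerate zeros on each $F_i$, all at points where $X$ is smooth and $q_G$ is a submersion.

Near one of these zeros take coordinates $(a,b)$ on $X$ in which $q_G(a,b)=a$. Write $q_G^*\omega_0=df_0(a)$ and $\omega_1=df_1(a,b)$. For $\varepsilon\ne0$ the zeros of $q_G^*\omega_0+\varepsilon\omega_1$ are the solutions of
\[
\partial_af_0+\varepsilon\,\partial_af_1=0,\qquad\partial_bf_1=0 .
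\]
At $\varepsilon=0$ the Jacobian of this system is block triangular with invertible diagonal blocks. The solution therefore persists as an isolated zero for small $\varepsilon\neq0$. Lemma~\ref{lem:basic}(a) gives $k(X)\ge\sum_ik(F_i)\ge k(F_1)+k'-1$, and we take $F=F_1$.
\end{proof}

\begin{theorem}\label{thm:order}
A variety $X$ of dimension $d\ge1$ and ML degree $k\ge1$ satisfies
\[
\dim G_X\le2d+k-1 .
\]
In particular, an algebraic model of dimension $d$ and ML degree $k$ has order at most $2d+k-1$. For all $d,k\ge1$ there is a model attaining this bound.
\end{theorem}

\begin{proof}
We use induction on $d$ and assume that $G_X=\TT$. Fix a very general point. If Lemma~\ref{lem:isolated} applies there, then $\dim\TT\le d+k\le2d+k-1$. Otherwise Lemma~\ref{lem:fibred} applies, which forces $d\ge2$. The variety $X_G$ lies in no coset of a proper subtorus of $\TT/G$. The induction hypothesis for $F$ and $X_G$ gives
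\begin{align*}
\dim\TT=\dim G+\dim\TT/G&\le(2\dim F+k(F)-1)+(2\dim X_G+k(X_G)-1)\\
&\le2d+k-1 .
\end{align*}
For an algebraic model, the vectors $\log p-\log q$ with $p,q\in M$ lie in the Lie algebra of $G_X$. Hence $m\le\dim G_X$.

For sharpness let $f_0=ct$, $f_1=ck(1-t)$ and $f_j=c(t+j)$ for $2\le j\le k$. Their sum does not depend on $t$, and we choose $c$ to make it one. Let $C_k$ be the model
\[
(p_0,\dots,p_{k+1})=(tf_0,\dots,tf_k,1-t),\qquad0<t<1 .
\]
Up to a constant its log-likelihood is $\sum_{j=0}^ka_j\log f_j$, where $a_0=u_0+\sum_{j=0}^ku_j$, $a_1=u_1+u_{k+1}$ and $a_j=u_j$ for $2\le j\le k$. The linear forms $a_0,\dots,a_k,\sum_xu_x$ are linearly independent, and so are the functions $1,\log f_0,\dots,\log f_k$. Thus $C_k$ has order $k+1$. The equation $\sum_ja_jf_j'/f_j=0$ has $k$ solutions for generic $a$, so the ML degree is $k$.

Under independent products of models, dimensions and orders add and ML degrees multiply. The product of $C_k$ with $d-1$ copies of $C_1$ thus has dimension $d$, ML degree $k$ and order $2d+k-1$.
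\end{proof}

The curve $C_1$ is the staged tree model $(t^2,t(1-t),1-t)$. Hence for $k=1$ the bound $2d$ is attained by staged trees.

\subsection{Curved exponential families}

Now let $M=X\cap\Delta^\circ$ be an algebraic model of ML degree one, and let $\Phi$ be as in \eqref{eq:horn} with $H$ minimal. The first step is positivity. Closely related statements appear in \citet[Section~4]{DMS}. We give a direct proof from our hypotheses.

\begin{lemma}\label{lem:positive}
Each row of $H$ is nonnegative or nonpositive. The map $\Phi$ sends positive vectors into $M$, fixes every point of $M$, and satisfies
\begin{equation}\label{eq:line}
\Phi(\Phi(u)+tu)=\Phi(u)\qquad\text{for all }u>0,\ t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $p\in M$ be a smooth point of $X$. It is a nondegenerate zero of $\omega_p$. By the implicit function theorem, for $u$ near $p$ the form $\omega_u$ has a unique zero near $p$, depending holomorphically on $u$. This zero is $\Phi(u)$ for generic $u$. So the $\Phi_x$ have no zeros or poles near $p$. Since $H$ is minimal, no $\ip{h_j}{p}$ vanishes, and $\Phi(p)=p$.

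Let $C\subset\R^n$ be the open chamber of the hyperplanes $\ip{h_j}{u}=0$ which contains $p$. The $\Phi_x$ are positive on $C$ and sum to one, so they are bounded there. Suppose that $h_j$ defines a facet of $C$. Approaching a generic point of this facet, boundedness forces $h_j(x)\ge0$ for all $x$. In particular $\ip{h_j}{p}>0$. Thus $C$ is the intersection of half-spaces $\ip{h_j}{u}>0$ with nonnegative $h_j$, and so it contains every positive vector.

It follows that no row has entries of both signs and that $\Phi(u)\in X\cap\Delta^\circ=M$ for $u>0$. The identity $\Phi(p)=p$ holds on a Zariski dense subset of $X$, hence on all of $M$.

For generic $u>0$ the point $p=\Phi(u)$ is a zero of both $\omega_u$ and $\omega_p$, hence of $\omega_{p+tu}$. The local uniqueness above gives \eqref{eq:line} for small $t$. Both sides are rational in $(u,t)$, so it holds throughout.
\end{proof}

For each row consider the ratio of its observed to its fitted value,
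\[
\rho_j(u)=\ip{h_j}{u}\big/\ip{h_j}{\Phi(u)}>0,\qquad u>0 .
\]
Put two rows in the same block if these rational functions are identical. This splits $H$ into matrices $H_1,\dots,H_r$, with row spaces $W_s$ and pairwise distinct functions $\rho_s$ such that
\begin{equation}\label{eq:ratio}
\ip fu=\rho_s(u)\ip{f}{\Phi(u)}\qquad\text{for all }f\in W_s .
\end{equation}
The second part of the next lemma is a variant of the theorem of \citet{Lovasz} on generic hyperplane sections of a family of subspaces.

\begin{lemma}\label{lem:blocks}
Each $H_s$ has zero column sums. There is a $u>0$ for which the sum of the spaces $\{f\in W_s:\ip fu=0\}$, $s=1,\dots,r$, is direct.
\end{lemma}

\begin{proof}
Let $R=\{(f_s)\in\bigoplus_sW_s:\sum_sf_s=0\}$. For $v\in\R^n$ define $B_v:R\to\R^r$ by $B_vf=(\ip{f_s}{v})_s$. Choose $u>0$ such that the numbers $\rho_s(u)$ are distinct and $B_u$ has the largest rank among all $B_v$. Both conditions hold generically.

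Substituting \eqref{eq:horn} into \eqref{eq:line} gives
\[
\prod_s(1+t\rho_s(u))^{\sum_{j\in s}h_j(x)}=1\qquad\text{for all }t\ge0\text{ and all }x .
\]
The linear factors have distinct roots, so all exponents vanish. This is the first claim.

The second claim says that $\ker B_u=0$. Put $c_s=1/\rho_s(u)$. By \eqref{eq:ratio}, every $f\in R$ satisfies $\sum_sc_s\ip{f_s}{u}=\ip{\sum_sf_s}{\Phi(u)}=0$. So $c$ is orthogonal to the image of $B_u$.

Let $f\in\ker B_u$ and $v\in\R^n$. Then $B_vf$ lies in the image of $B_u$. Otherwise, since $B_{u+\varepsilon v}f=\varepsilon B_vf$, the map $B_{u+\varepsilon v}$ would have larger rank than $B_u$ for small $\varepsilon\ne0$. Hence $\ip{\sum_sc_sf_s}{v}=0$ for every $v$, which shows that $(c_sf_s)_s$ is again in $\ker B_u$. Iterating, $\sum_sc_s^if_s=0$ for all $i\ge0$. The $c_s$ are distinct, so Vandermonde's determinant gives $f=0$.
\end{proof}

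\begin{theorem}\label{thm:main}
A set $M\subset\Delta^\circ$ is an algebraic model of ML degree one if and only if it has a staging. In that case $M$ is a curved exponential family of dimension $d=\sum_sd_s$ and order at most $2d$. It is closed in $\Delta^\circ$, and \eqref{eq:staging} is an analytic diffeomorphism from the product of open polytopes $\Theta_1\times\dots\times\Theta_r$ onto $M$.
\end{theorem}

\begin{proof}
Let $M$ have ML degree one. The blocks $H_s$ have zero column sums and nonzero, non-proportional rows, so each has rank at least two. Define $p_\theta$ and $\hat\theta$ by \eqref{eq:staging}, with the constants $|\lambda_x|$. Lemmas~\ref{lem:positive} and~\ref{lem:blocks} and equation \eqref{eq:ratio} give
\[
\Phi(u)=p_{\hat\theta(u)},\qquad\hat\theta(\Phi(u))=\hat\theta(u)\qquad\text{for }u>0 .
\]
At $u$, the differential of the $s$th component of $\hat\theta$ has kernel $\{v:H_sv\in\R H_su\}$. This is the annihilator of the $d_s$-dimensional space $\{f\in W_s:\ip fu=0\}$. By Lemma~\ref{lem:blocks}, $\hat\theta$ has rank $\sum_sd_s$ at some point, so its image contains a nonempty open subset of $\Theta$.

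On that subset $p_\theta\in X$ and $\hat\theta(p_\theta)=\theta$. The vector $p_\theta$ is positive and analytic on the connected set $\Theta$, so both relations hold on all of $\Theta$. Thus $\theta\mapsto p_\theta$ maps $\Theta$ injectively into $M$. It is onto because $p=\Phi(p)=p_{\hat\theta(p)}$ for $p\in M$. We have found a staging.

Conversely, let $M$ have a staging and let $X$ be its Zariski closure. On positive vectors, $u\mapsto p_{\hat\theta(u)}$ is a map of the form \eqref{eq:horn} with image $M$. So $X$ is irreducible and $k(X)=1$. This map fixes $M$ pointwise, hence fixes every point of $X$ at which it is defined. Therefore $X\cap\Delta^\circ=M$, and $M$ is closed in $\Delta^\circ$.

Finally, $\hat\theta$ is analytic on all of $\Delta^\circ$ and is a left inverse of $\theta\mapsto p_\theta$. The latter is therefore an immersion and a homeomorphism onto its image. The bound on the order follows from Theorem~\ref{thm:order}.
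\end{proof}

The hypothesis on the ML degree cannot be weakened.

\begin{example}
Consider the algebraic model
\[
p(t)=\frac{\bigl((1+t)^2(1-2t),\ (1-t)^2(1+2t),\ 4\bigr)}{6(1-t^2)},\qquad|t|<\tfrac12 .
\]
It is the positive part of the cubic $(p_3-\frac23)^3=p_3(p_2-p_1)^2$, which has a cusp at the interior point $p(0)=(\frac16,\frac16,\frac23)$. Away from the cusp the likelihood equation is
\[
u_1(t-2)(1+2t)-u_2(t+2)(1-2t)+u_3(1-4t^2)=0 .
\]
So this model has ML degree two and is not a curved exponential family.
\end{example}

A staging also determines the information geometry of the model. For tangent vectors $\xi,\zeta$ of $\Theta$ put $g_s(\xi,\zeta)=\sum_{j\in s}\xi_j\zeta_j/\theta_j$. This form involves only the parameters of stage $s$.

\begin{theorem}\label{thm:curv}
Let $M$ have dimension $d$ and order $m$, and fix any staging of $M$.
\begin{enumerate}
\item[(a)] For $u>0$, the point $\hat\theta(u)$ is the only critical point of the likelihood and is its global maximum. The observed information there is $\sum_s\ip{N_s}{u}g_s$. The Fisher information at $\theta$ is $\sum_s(E_\theta N_s)g_s$.
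\item[(b)] The curvature is given by
\[
\II=-\sum_sg_s\,N_s^\perp,\qquad\gamma^2(\theta)=\sum_sd_s\frac{\Var_\theta(N_s^\perp)}{(E_\theta N_s)^2}.
\]
\item[(c)] We have $V(M)=\R1+\sum_sW_s$. At every $\theta$ the values of $\II$ span a space of dimension exactly $m-d$. In particular, $M$ is regular if and only if $\gamma$ vanishes at one point.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\xi,\zeta$ tangent to $\Theta_s$,
\begin{equation}\label{eq:derivs}
\partial_\xi\log p_\theta=\sum_{j\in s}h_j\frac{\xi_j}{\theta_j},\qquad
\partial_\xi\partial_\zeta\log p_\theta=-\sum_{j\in s}h_j\frac{\xi_j\zeta_j}{\theta_j^2},
\end{equation}
and mixed derivatives between different stages vanish. The scores of stage $s$ lie in $W_s$ and have mean zero. They form a $d_s$-dimensional space because the parametrization is an immersion. Since $E_\theta N_s>0$, this space is
\begin{equation}\label{eq:scores}
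\Sc_s=\{f\in W_s:E_\theta f=0\},\qquad\text{and}\qquad W_s=\Sc_s\oplus\R N_s .
\end{equation}

(a) The point $\theta$ is critical if and only if $u$ annihilates every $\Sc_s$. By \eqref{eq:scores} this means that each $H_su$ is proportional to $H_sp_\theta$, that is, $\hat\theta(u)=\theta$. A maximum exists because $M$ is closed in $\Delta^\circ$ and $\ell_u\to-\infty$ at the boundary of the simplex. At $\theta=\hat\theta(u)$ we have $\ip{h_j}{u}=\theta_j\ip{N_s}{u}$ for $j\in s$, so \eqref{eq:derivs} gives the observed information. Taking $u=p_\theta$ gives the Fisher information.

(b) By (a), the function $\partial_\xi\partial_\zeta\log p_\theta+g_s(\xi,\zeta)N_s$ has mean zero. It lies in $W_s$, so it is a score. This proves the formula for $\II$. Now choose an orthonormal basis stage by stage. Within stage $s$ it satisfies $g_s(\xi_a,\xi_b)=\delta_{ab}/E_\theta N_s$, which gives $\gamma^2$.

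(c) Equation \eqref{eq:staging} shows that $V(M)\subset\R1+\sum_sW_s$. Conversely, $V(M)$ contains the derivatives \eqref{eq:derivs}. These span $W_s$, by \eqref{eq:scores} and because $g_s$ is positive definite on the tangent space of $\Theta_s$. For the same reasons the values of $\II$ have the same span as the $N_s^\perp$, namely the orthogonal complement of $\R1+\Sc$ in $V(M)$. Its dimension is $m-d$.
\end{proof}

A model can have several stagings, just as it can have several trees. For any staging put $\rho_s(u)=\ip{N_s}{u}/\ip{N_s}{\Phi(u)}$, where $\Phi$ is the maximum likelihood estimator. Call the staging \emph{canonical} if these functions are pairwise distinct. The staging constructed in Theorem~\ref{thm:main} is canonical.

\begin{proposition}\label{prop:canonical}
Take a canonical staging of $M$, with stages indexed by $s$, and any other staging, with stages indexed by $i$ and marked by primes. Each $\rho_i'$ equals exactly one $\rho_s$, and
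\[
W_s=\sum_{i:\,\rho_i'=\rho_s}W_i' .
\]
In particular the spaces $W_s$ depend only on $M$. The classes $\{i:\rho_i'=\rho_s\}$ are the maximal sets $I$ such that $\dim\sum_{i\in I}W_i'=1+\sum_{i\in I}d_i'$.
\end{proposition}

\begin{proof}
At $\Phi(u)$, the observed and the Fisher information are bilinear forms on $\Sc$ which do not depend on the parametrization. By Theorem~\ref{thm:curv}(a), the first has eigenvalue $\rho_s(u)$ relative to the second on $\Sc_s$, and eigenvalue $\rho_i'(u)$ on $\Sc_i'$. For generic $u$, distinct functions in the two lists take distinct values. So the lists contain the same functions, and $\Sc_s=\bigoplus_{\rho_i'=\rho_s}\Sc_i'$.

Here $\Sc_s=\{f\in W_s:\ip fu=0\}$. These hyperplanes span $W_s$ as $u$ varies, and likewise for $W_i'$. This proves the formula for $W_s$, and shows that each class satisfies the dimension condition.

Conversely, let $I$ satisfy that condition. Then $\bigoplus_{i\in I}\Sc_i'$ is a hyperplane in $\sum_{i\in I}W_i'$ which is annihilated by both $u$ and $\Phi(u)$. These two vectors therefore give proportional functionals on $\sum_{i\in I}W_i'$, so the $\rho_i'$ with $i\in I$ coincide.
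\end{proof}

\subsection{Regular staged trees and Bayesian networks}

For a vertex $v$ of a staged tree, let $t_v$ be the sum over all $v$-to-leaf paths of the product of their labels, regarded as a polynomial in unconstrained labels. Call the last edge out of each vertex \emph{downward}, and let $D_v$ be the product of the labels on the downward path from $v$. At leaves $t_v=D_v=1$.

Below, $v$ and $v'$ range over vertices in a common stage, with $\kappa$ children each, and $j=1,\dots,\kappa$. The tree is \emph{balanced} if always $t_{v_j}t_{v'_\kappa}=t_{v'_j}t_{v_\kappa}$. \citet{GLM} call it \emph{regular} if always $D_{v_j}D_{v'_\kappa}=D_{v'_j}D_{v_\kappa}$. Their Conjecture~1 is the implication (ii)$\Rightarrow$(i) of the next theorem. The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are theirs. The equivalence of (i) and (iii) is the statistical counterpart of the criterion for toric ideals of \citet[Theorem~10]{DG}.

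Let $e_s(v)$ denote the expected number of visits to stage $s$ by a path started at $v$, counting $v$ itself.

\begin{theorem}\label{thm:trees}
For a staged tree $\T$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\T$ is balanced.
\item[(ii)] $\T$ is regular.
\item[(iii)] $M_\T$ is a regular exponential family.
\item[(iv)] There is one $\theta$ at which $e_s(v_j)-e_s(v_\kappa)=e_s(v'_j)-e_s(v'_\kappa)$ for all stages $s$ and all $v,v',j$ as above.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Setting all labels that are not downward to zero turns $t_v$ into $D_v$.

(ii)$\Rightarrow$(iii). Write $\theta_{vj}$ for the probability of the $j$th edge out of $v$. By Proposition~1 of \citet{GLM}, the numbers
\[
\eta_{vj}=\log\frac{\theta_{vj}D_{v_j}}{\theta_{v\kappa}D_{v_\kappa}},\qquad j<\kappa,
\]
are natural parameters of the saturated family. Under (ii) we have $\eta_{vj}=\eta_{v'j}$ on $M_\T$. So the model lies in a $d$-dimensional linear space of natural parameters, and $m=d$.

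(iii)$\Rightarrow$(i). By Theorem~\ref{thm:curv}(c), $V(M_\T)$ contains all the counts $h_{sj}$. Hence $M_\T=\{p\in\Delta^\circ:\log p\in V(M_\T)\}$. For arbitrary positive numbers $z_{sj}$, the distribution proportional to $\prod z_{sj}^{h_{sj}(x)}$ thus belongs to $M_\T$. At a vertex $v$ of stage $s$, its odds of edge $j$ against edge $\kappa$ are
\[
\frac{z_{sj}\,t_{v_j}(z)}{z_{s\kappa}\,t_{v_\kappa}(z)} .
\]
These odds agree at $v$ and $v'$. So the balance equations hold for all positive $z$, and hence identically.

(iii)$\Leftrightarrow$(iv). Fix $\theta$, and let $\alpha_{vj}$ be the indicator of the edge from $v$ to $v_j$. Telescoping along a path writes any function as
\[
f=E_\theta f+\sum_{v,j}a_{vj}\alpha_{vj},\qquad a_{vj}=E_\theta(f\mid v_j)-E_\theta(f\mid v).
\]
Here $\sum_j\theta_{vj}a_{vj}=0$. An expansion satisfying these constraints is unique, since they leave $n-1$ free coefficients. The scores of stage $s$ are the functions $\sum_jc_jh_{sj}$ with $\sum_j\theta_{sj}c_j=0$. Thus $f^\perp=0$ if and only if $a_{vj}-a_{v\kappa}$ depends only on $j$ and the stage of $v$. For $f=N_s$ this difference is $e_s(v_j)-e_s(v_\kappa)$. So (iv) says that all $N_s^\perp$ vanish at one point, and Theorem~\ref{thm:curv} applies.
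\end{proof}

\begin{example}
The binary collider $Y_1\to Y_3\leftarrow Y_2$ has $d=6$ and $m=7$. Let $a=P(Y_1=1)$ and $b=P(Y_2=1)$. The orthogonal complement of $\R1+\Sc$ is spanned by $(Y_1-a)(Y_2-b)$. For the stages of $Y_1$ and $Y_2$ we have $N_s=1$. For the four stages of $Y_3$, $N_s$ is the indicator of a value of $(Y_1,Y_2)$, and $\Var(N_s^\perp)=a(1-a)b(1-b)$. Hence
\[
\gamma^2=\Bigl(\frac a{1-a}+\frac{1-a}a\Bigr)\Bigl(\frac b{1-b}+\frac{1-b}b\Bigr)\ge4 .
\]
\end{example}

We finish by identifying the canonical stages of a Bayesian network. Let $\G$ be a directed acyclic graph whose variables are topologically ordered and have at least two states each. Its tree has one stage $(i,y)$ for each node $i$ and each configuration $y$ of its parents $\pa(i)$. The \emph{essential graph} $\G^*$ keeps the arrows shared by all graphs Markov equivalent to $\G$ and leaves the other edges undirected. Let $A_i\subset\pa(i)$ be the set of parents of $i$ in $\G^*$.

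Two arrows of $\G$ from nonadjacent nodes into a common child remain arrows in $\G^*$. By Theorem~4.1 of \citet{AMP}, $\G^*$ is a chain graph with no induced subgraph $c\to l-i$, and every arrow $l\to i$ occurs in one of four patterns:
\begin{itemize}
\item $c\to l\to i$ with $c,i$ nonadjacent;
\item $l\to i\leftarrow c$ with $l,c$ nonadjacent;
\item $l\to c\to i$;
\item $l-c\to i$ and $l-c'\to i$ with $c,c'$ distinct and nonadjacent.
\end{itemize}
The first two properties of $\G^*$ give $A_l=A_i$ whenever $l-i$ is undirected. Checking the four patterns shows that
\begin{equation}\label{eq:protected}
\text{no }l\in A_i\text{ satisfies }A_l\subset A_i\setminus\{l\}\subset\pa(l).
\end{equation}
In the last pattern, for instance, $c$ and $c'$ would be nonadjacent parents of $l$, so their edges to $l$ could not be undirected.

\begin{corollary}
The stages $(i,y)$ and $(j,z)$ belong to the same canonical stage if and only if $A_i=A_j$ and the configurations $y$ and $z$ agree on this set.
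\end{corollary}

\begin{proof}
For a configuration $a$ of a set of variables put $\rho_a=u(a)/\hat p(a)$. Here $u(a)$ is the marginal count, and $\hat p=\Phi(u)$ is the product of the empirical conditional probabilities $u(x_i\mid x_{\pa(i)})$. By Proposition~\ref{prop:canonical} we must decide when $\rho_y=\rho_z$ as functions of $u$.

First we show by induction on $i$ that $\rho_y=\rho_{y|A_i}$. If $\pa(i)\ne A_i$, let $l$ be the last element of $\pa(i)\setminus A_i$. Then $A_l=A_i$, and every other element of $\pa(i)\setminus A_i$ is adjacent to $l$. Hence $A_l\subset\pa(i)\subset\pa(l)\cup\{l\}$. Every configuration $x$ of $\pa(l)\cup\{l\}$ satisfies $\rho_x=\rho_{x|\pa(l)}=\rho_{x|A_l}$. Summing $u(x)=\rho_{y|A_i}\hat p(x)$ over the $x$ extending $y$ proves the claim.

It remains to show that configurations $a$ of $A_i$ and $b$ of $A_j$ with $\rho_a=\rho_b$ are equal. This is trivial if $A_i\cup A_j$ is empty. Otherwise we use induction on its last element $l$, and assume $l\in A_i$. Let $a'$ be $a$ with $l$ removed. Fix the margin of $u$ on the variables before $l$, let $x$ range over their configurations, and put $\tau_x=u(a_l\mid x)$. Then $\rho_a=L_a(\tau)/L_a'(\tau)$ for the linear forms
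\[
L_a=\sum_xu(x)\,1\{x\text{ extends }a'\}\,\tau_x,\qquad
L_a'=\sum_xu(x)\frac{\hat p(x_{\pa(l)},a')}{u(x_{\pa(l)})}\tau_x .
\]
Their coefficients depend only on the fixed margin.

Suppose that the two forms were proportional for every margin. Then $1\{x\text{ extends }a'\}$ would depend only on $x_{\pa(l)}$, so $A_i\setminus\{l\}\subset\pa(l)$. Comparing coefficients would give $\rho_y=\rho_a$ for every configuration $y$ of $\pa(l)$ extending $a'$. By the first step and the induction hypothesis, all these $y$ would agree on $A_l$. Thus $A_l\subset A_i\setminus\{l\}$, contradicting \eqref{eq:protected}.

So we can fix a margin for which $\rho_a$ is not constant in $\tau$. Then $l\in A_j$, since otherwise $\rho_b$ depends only on the margin. Suppose that $b_l\ne a_l$, and let $\tau\to0$ along a ray, sharing the remaining conditional probability equally among the other states of $l$. Then $\rho_a$ is constant on the ray, while $\rho_b$ tends to a limit independent of the ray. This would make $\rho_a$ constant. Hence $b_l=a_l$. Now $L_a/L_a'=L_b/L_b'$ is a nonconstant ratio of linear forms, so $L_a$ and $L_b$ are proportional. Their supports coincide, which gives $a=b$.
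\end{proof}

\end{document}
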